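# A SHORT PROOF THAT PROXIMAL ITERATES APPROACH A BOUNDED SOLUTION SET IN GENERALIZED $P_0$ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a continuous generalized $P_0$ variational inequality on a product of closed convex sets, with a nonempty bounded solution set. Tran, Pham and Huynh (2023) proved that the proximal iterates $x_k$ are bounded and approach this set when the parameters satisfy $\rho_k\to\infty$ and $\|x_{k-1}\|/\rho_k\to0$. We give a short proof of their theorem that uses only the metric projection and Brouwer's fixed point theorem. It needs no weakly univalent operators, degree theory or mountain pass theorem. An example in $\mathbb R^3$ shows that the second condition on the parameters cannot be omitted.

**Keywords:** Brouwer's fixed point theorem; cut-off function; $P_0$-functions; proximal point algorithm; variational inequalities

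**Mathematics Subject Classification (2020)** 47J20, 47J25, 49J40, 90C33

## 1. Introduction

Variational inequalities (VIs) give a common form to systems of equations, complementarity problems and equilibrium models (Facchinei & Pang, 2003). The proximal point algorithm (PPA) of Martinet (1970) and Rockafellar (1976) solves a VI through a sequence of regularized problems. For a monotone operator, the distance from the iterates to any solution is nonincreasing. This estimate can fail for a $P_0$-function, and the main difficulty is then to show that the iterates stay bounded.

Two methods have been used for this purpose when the solution set is nonempty and bounded. The first is the mountain pass theorem. Facchinei and Kanzow (1999) applied it to Tikhonov regularization, and Yamashita, Imai and Fukushima (2001) to the PPA, both for continuously differentiable $P_0$ complementarity problems. The second is degree theory, on which the upper semicontinuity theorem for weakly univalent operators rests (Ravindran & Gowda, 2000). Tran, Pham and Huynh (2023) combined that theorem with the weak univalence of the natural map (Facchinei & Pang, 1998) to treat the PPA for continuous generalized $P_0$ problems. Their main result is Theorem 3.2 below.

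In this paper, we prove the same theorem under the same hypotheses by a direct argument. After moving a solution to the origin, we switch off the data of the $k$-th subproblem outside a fixed ball. Brouwer's theorem gives a solution $z_k$ of the modified problem, and the sequence $\{z_k\}$ is bounded by construction. Its accumulation points solve the original problem, so the modification is eventually inactive, and then $z_k=x_k$. The $P_0$ property enters this proof only through a uniqueness lemma obtained by adding two inequalities.

The ingredients are classical. Cutting off a map and then applying a fixed point theorem is the standard way to prove the Leray–Schauder alternative without degree (Schaefer, 1955; Granas & Dugundji, 2003). The operators $tF+I$ that appear below are rescaled Tikhonov regularizations, which also underlie the degree-theoretic approach. Our contribution is to apply the cut-off directly to the proximal subproblem, which makes the stability theory unnecessary.

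Section 2 fixes the setting and states the two facts that we use without proof. Section 3 contains the proofs, followed by an example that answers question (Q1) of Tran, Pham and Huynh (2023). Section 4 concludes.

## 2. Preliminaries

### 2.1. Generalized $P_0$ variational inequalities

**Definition 2.1.1.** For $K\subset\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{VI}(K,G)$ asks for a point $x\in K$ with
$$\langle G(x),y-x\rangle\ge0\qquad\forall y\in K.$$
We write $\mathrm{SOL}(K,G)$ for the set of such points.

From now on,
$$K=\prod_{j=1}^mK^j,\qquad K^j\subset\mathbb R^{n_j}\text{ nonempty, closed and convex},\qquad \sum_{j=1}^m n_j=n.\tag{1}$$
Superscripts denote the corresponding blocks of vectors and maps. By taking test points $y$ that differ from $x$ in one block only, we see that every $x\in\mathrm{SOL}(K,G)$ satisfies
$$\langle G^j(x),u-x^j\rangle\ge0\qquad\forall u\in K^j,\quad j=1,\dots,m.\tag{2}$$

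**Definition 2.1.2.** (Facchinei & Pang, 1998) A map $F:\mathbb R^n\to\mathbb R^n$ is a *generalized $P_0$-function* with respect to $K$ if any two distinct points $x,y\in K$ admit an index $j$ with
$$x^j\ne y^j\quad\text{and}\quad\langle x^j-y^j,F^j(x)-F^j(y)\rangle\ge0.\tag{3}$$

### 2.2. Projections and fixed points

**Proposition 2.2.1.** (See Facchinei & Pang, 2003) The Euclidean projection $P_K:\mathbb R^n\to K$ is continuous, and $z=P_K(v)$ if and only if $z\in K$ and $\langle z-v,y-z\rangle\ge0$ for all $y\in K$.

**Theorem 2.2.1.** (Brouwer; see Granas & Dugundji, 2003) A continuous map of a closed ball of $\mathbb R^n$ into itself has a fixed point.

In particular, a bounded continuous map $\mathbb R^n\to\mathbb R^n$ has a fixed point, since it maps every sufficiently large ball centered at $0$ into itself.

## 3. Proximal point algorithm for the generalized $P_0$ VI problem

Throughout this section, $K$ is given by (1), and $F:\mathbb R^n\to\mathbb R^n$ is a continuous generalized $P_0$-function with respect to $K$. For $t\ge0$ and $a\in\mathbb R^n$, let $\mathcal P(t,a)$ be the problem of finding $z\in K$ with
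$$\langle tF(z)+z-a,\;y-z\rangle\ge0\qquad\forall y\in K.$$

**The proximal point algorithm:** *Start from $x_0\in\mathbb R^n$. For $k=1,2,\dots$, choose $\rho_k>0$ and let $x_k$ be a solution of $\mathcal P(\rho_k,x_{k-1})$.*

We need two lemmas.

**Lemma 3.1.** For every $t\ge0$ and $a\in\mathbb R^n$, the problem $\mathcal P(t,a)$ has at most one solution.

*Proof.* Suppose that $x\neq y$ are solutions, and take $j$ as in (3). Write (2) for $x$ with $u=y^j$, and for $y$ with $u=x^j$. Adding the two inequalities gives
$$\|x^j-y^j\|^2+t\langle x^j-y^j,F^j(x)-F^j(y)\rangle\le0,$$
which contradicts (3). ∎

**Lemma 3.2.** Assume $0\in K$, and let $\rho>0$, $r>0$ and $a\in\mathbb R^n$. There are $z\in K$ and $\theta\in[0,1]$ such that
$$z\text{ solves }\mathcal P(\theta\rho,\theta a),\qquad\|z\|\le r+1,\qquad\theta=1\text{ if }\|z\|\le r.$$

*Proof.* Let $\chi:\mathbb R^n\to[0,1]$ be continuous, with $\chi(x)=1$ for $\|x\|\le r$ and $\chi(x)=0$ for $\|x\|\ge r+1$. The continuous map
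$$T(x)=P_K\big(\chi(x)\,(a-\rho F(x))\big)$$
vanishes for $\|x\|\ge r+1$. Hence it is bounded, so it has a fixed point $z$, and necessarily $\|z\|\le r+1$. Put $\theta=\chi(z)$. By Proposition 2.2.1, the equation $z=T(z)$ says that $z$ solves $\mathcal P(\theta\rho,\theta a)$. ∎

The next result, which is known (Facchinei & Pang, 2003), says that the algorithm is well defined. The proof of the main theorem does not use it, and we prove it only for completeness. The step of replacing unbounded blocks by zero follows Facchinei and Kanzow (1999).

**Theorem 3.1.** For every $\rho>0$ and $a\in\mathbb R^n$, the problem $\mathcal P(\rho,a)$ has exactly one solution.

*Proof.* Uniqueness is Lemma 3.1. For existence, translate so that $0\in K$, and let $(z_l,\theta_l)$ be given by Lemma 3.2 with $r=l=1,2,\dots$. If $\|z_l\|\le l$ for some $l$, then $z_l$ is a solution.

Otherwise $\|z_l\|\to\infty$. Along a subsequence, there is a nonempty index set $J$ such that $\|z_l^j\|\to\infty$ for $j\in J$, while the other blocks stay bounded. Let $w_l\in K$ be $z_l$ with the blocks in $J$ replaced by $0$. Then $\{w_l\}$ is bounded, and so is $\{F(w_l)\}$. For large $l$, condition (3) gives an index $j=j(l)\in J$ with $\langle z_l^j,F^j(z_l)-F^j(w_l)\rangle\ge0$. Combining this with (2) for $u=0$, we get
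$$\|z_l^j\|^2\le\theta_l\langle a^j-\rho F^j(z_l),z_l^j\rangle\le\theta_l\langle a^j-\rho F^j(w_l),z_l^j\rangle\le\big(\|a\|+\rho\|F(w_l)\|\big)\|z_l^j\|.$$
Thus $\min_{j\in J}\|z_l^j\|$ stays bounded, a contradiction. ∎

We now prove the main theorem.

**Theorem 3.2.** (Tran, Pham & Huynh, 2023) Let $K$ be given by (1), and let $F$ be a continuous generalized $P_0$-function with respect to $K$. Assume that $S:=\mathrm{SOL}(K,F)$ is nonempty and bounded. If the PPA is run with
$$\rho_k\to+\infty\quad\text{and}\quad\frac{\|x_{k-1}\|}{\rho_k}\to0,\tag{4}$$
then $\{x_k\}$ is bounded, all its accumulation points lie in $S$, and $\operatorname{dist}(x_k,S)\to0$.

*Proof.* For $p\in S$, replacing $K$, $F$, $x_k$ by $K-p$, $F(\cdot+p)$, $x_k-p$ preserves the hypotheses, including (4). So we may assume that $0\in S$. Fix $r$ such that $S$ lies in the open ball $\{\|x\|<r\}$.

Let $(z_k,\theta_k)$ be given by Lemma 3.2 for $\rho=\rho_k$, $a=x_{k-1}$ and this $r$. Put $t_k=\theta_k\rho_k$. Then $\|z_k\|\le r+1$ and
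$$\Big\langle t_k\Big(F(z_k)-\frac{x_{k-1}}{\rho_k}\Big)+z_k,\;y-z_k\Big\rangle\ge0\qquad\forall y\in K.\tag{5}$$

Let $z\in K$ be an accumulation point of $\{z_k\}$. Take a subsequence along which $z_k\to z$ and $t_k\to t\in[0,+\infty]$, and recall that $x_{k-1}/\rho_k\to0$.

- If $t=+\infty$, divide (5) by $t_k$ and pass to the limit. This gives $z\in S$.
- If $t<+\infty$, the limit of (5) says that $z$ solves $\mathcal P(t,0)$. The origin also solves this problem, because $0\in S$. By Lemma 3.1, $z=0\in S$.

So $\{z_k\}$ is bounded and all its accumulation points lie in $S$. Consequently $\operatorname{dist}(z_k,S)\to0$, and $\|z_k\|<r$ for all large $k$. For these $k$ we have $\theta_k=1$, so $z_k$ solves $\mathcal P(\rho_k,x_{k-1})$, and Lemma 3.1 gives $z_k=x_k$. The three assertions therefore pass from $\{z_k\}$ to $\{x_k\}$. ∎

**Remark 3.1.** Condition (4) can always be met, because $x_{k-1}$ is known when $\rho_k$ is chosen. One choice is $\rho_k=k(1+\|x_{k-1}\|)$.

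Tran, Pham and Huynh (2023) showed that the boundedness of $S$ cannot be omitted, and asked in their question (Q1) whether the second condition in (4) is redundant. The following example shows that it is not.

**Example 1.** Let $K=\mathbb R^3$, with three one-dimensional blocks. Put
$$F(u)=\big(\varphi(u^2),\varphi(u^3),\varphi(u^1)\big),\qquad\varphi(s)=\max\{-1,\min\{1,s\}\},$$
where the superscripts are coordinate indices, read modulo $3$. Then $F$ is continuous and $S=F^{-1}(0)=\{0\}$.

Suppose that (3) fails for some $u\ne v$. Whenever $u^i\ne v^i$, we then have $(u^i-v^i)\big(\varphi(u^{i+1})-\varphi(v^{i+1})\big)<0$. Since $\varphi$ is nondecreasing, $u^{i+1}-v^{i+1}$ is nonzero and has the sign opposite to that of $u^i-v^i$. Three such steps return to $i$ with the sign reversed, which is impossible. Hence $F$ is a generalized $P_0$-function.

The linear isometry $R(u)=-(u^2,u^3,u^1)$ commutes with $F$. Define
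$$x_0=(38,-2,-22),\qquad x_k=(3/2)^kR^kx_0,\qquad\rho_k=35\,(3/2)^{k-1}.$$
Then $x_1=(3,33,-57)$ and $F(x_1)=(1,-1,1)$, so
$$x_1+35F(x_1)=x_0.$$
All coordinates of $R^{k-1}x_1$ have absolute value at least $1$, so $F(x_k)=F(R^{k-1}x_1)=R^{k-1}F(x_1)$ for $k\ge1$. Applying $(3/2)^{k-1}R^{k-1}$ to the last display gives $x_k+\rho_kF(x_k)=x_{k-1}$. Thus $\{x_k\}$ is generated by the PPA. Here $\rho_k\to+\infty$ and $\|x_{k-1}\|/\rho_k$ is a positive constant, yet $\operatorname{dist}(x_k,S)=(3/2)^k\|x_0\|\to+\infty$.

The two corollaries of Tran, Pham and Huynh (2023) follow as well.

**Corollary 3.1.** If $K$ is bounded and $\rho_k\to+\infty$, then $\operatorname{dist}(x_k,S)\to0$.

*Proof.* The bounded continuous map $x\mapsto P_K(x-F(x))$ has a fixed point, which lies in $S$ by Proposition 2.2.1. Both $S$ and $\{x_k\}_{k\ge1}$ lie in $K$, so $S$ is bounded and (4) holds. Now apply Theorem 3.2. ∎

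**Corollary 3.2.** If $S=\{x^*\}$ and (4) holds, then $x_k\to x^*$.

*Proof.* In this case $\operatorname{dist}(x_k,S)=\|x_k-x^*\|$. ∎

## 4. Conclusion

For continuous generalized $P_0$ problems with a nonempty bounded solution set, the theorem of Tran, Pham and Huynh (2023) follows from uniqueness in the subproblems and one application of Brouwer's theorem to a cut-off map. Example 1 shows that the condition $\|x_{k-1}\|/\rho_k\to0$ cannot be deleted, or even weakened to boundedness of this ratio. We have not addressed the following question, which is part of their question (Q2):

(Q) When $S$ is bounded and has more than one point, which choices of $\{\rho_k\}$ make the whole sequence $\{x_k\}$ converge?
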